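# One Pencil Suffices: Reading a Stochastic Block Model off Its Star and Bistar Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Gunderson, Bravo-Hermsdorff and Orbanz showed that finitely many star and bistar densities determine a degree-separated stochastic block model with $K$ blocks, through an explicit map whose cost is polynomial in $K$. We give a one-step proof of this theorem. Each eigenvector of a $K$-by-$K$ pencil of star densities, read as a polynomial, selects a single block. In the basis of these eigenvectors, the matrix of bistar densities is the connectivity matrix itself. The argument uses only polynomial interpolation. It needs neither their second pencil nor the determinants and matrix factorizations in the earlier proof of Celisse, Daudin and Pierre.

## 1 Introduction

Subgraph densities are the moments of an exchangeable random graph, and together they fix its distribution [3, 8]. For a stochastic block model (SBM), finitely many of them are enough [9]. To use this fact for inference, one needs a short list of subgraphs and a formula that turns their densities into parameters.

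Several such lists are known. Bickel, Chen and Levina [1] identify an SBM from "wheels" under a linear independence condition, and Jochmans [7] gives a constructive identification under a rank condition. When the $K\ge2$ blocks have distinct degrees, Grzesik, Král' and Pikhurko [5, Theorem 11] show that the graphs on at most $2K+1$ vertices distinguish the model from every other graphon.

Our subject is the main result of Gunderson, Bravo-Hermsdorff and Orbanz [6, abstract and Remark 2], which also assumes distinct degrees. It says that the stars with at most $2K-1$ edges determine the degrees and sizes of the blocks, that the bistars of maximum degree at most $K$ then determine the connection probabilities, and that the map has cost polynomial in $K$. Their derivation applies Prony's method [11] to the stars. It then builds a second matrix pencil, of order $K(K+1)/2$, from symmetric polynomials in birooted graphs.

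The simplest proof we know of is older. Celisse, Daudin and Pierre [2, Theorem 2.1] prove identifiability from probabilities that, for undirected graphs, are exactly these densities. They find the degrees as the roots of a polynomial made of Hankel minors. They then invert one matrix factorization to get the sizes, and another to get the connection probabilities.

Both proofs recover the degrees first and use them to set up further problems. We show that those further problems can be skipped, because the eigenvectors of the first pencil already solve them. The whole proof is in section 3.2. The rest is supplementary: section 4 deduces the statements of [6] about the second pencil, and section 5 treats estimated densities.

The tool is classical. Golub and Welsch [4] obtain quadrature weights from eigenvectors, and it is known in the literature on Prony's method that the eigenvectors of a Hankel pencil are interpolation polynomials (e.g., [10]). Polynomials in the degree are also a familiar device for forcing graph limits [5, 8]. Our contribution is to apply these eigenvectors directly to the bistars, which reduces the theorem to one calculation.

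## 2 Notation and Definitions

An SBM with $K$ blocks is given by block sizes $\pi_1,\dots,\pi_K>0$ summing to $1$ and a symmetric matrix $\mathbf B\in[0,1]^{K\times K}$. Nodes choose their blocks independently according to $\boldsymbol\pi$. Given these choices, nodes in blocks $k$ and $l$ are joined independently with probability $B_{kl}$. The homomorphism density of a graph $g$ is

$$
\mu(g)=\sum_{\varphi:V(g)\to[K]}\ \prod_{u\in V(g)}\pi_{\varphi(u)}\prod_{uv\in E(g)}B_{\varphi(u)\varphi(v)}. \tag{1}
$$

Block $k$ has normalized degree $d_k=\sum_l B_{kl}\pi_l$. The model is *degree-separated* if $d_1,\dots,d_K$ are distinct.

Let $m_r$ be the density of the star with $r$ edges, so that $m_0=1$. Let $M_{ij}$ be the density of the *bistar* formed from an edge by attaching $i$ leaves to one end and $j$ leaves to the other. In (1), summing out a leaf whose neighbor lies in block $k$ gives a factor $d_k$. Hence, with $0^0=1$,

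$$
m_r=\sum_k\pi_kd_k^r,\qquad M_{ij}=\sum_{k,l}\pi_kd_k^i\,B_{kl}\,\pi_ld_l^j. \tag{2}
$$

We arrange these densities in a vector and three matrices, with indices $0\le i,j<K$:

$$
\mathbf m=(m_i),\qquad \mathbf C=(m_{i+j}),\qquad \mathbf C'=(m_{i+j+1}),\qquad \mathbf M=(M_{ij}).
$$

The first three involve the stars with at most $2K-1$ edges. The last involves the bistars of maximum degree at most $K$. If $\mathbf C'\mathbf p=\lambda\mathbf C\mathbf p$ with $\mathbf p\ne\mathbf 0$, we call $\lambda$ an eigenvalue and $\mathbf p$ an eigenvector of the *star pencil*.

We identify a vector $\mathbf p\in\mathbb R^K$ with the polynomial $p(x)=(1,x,\dots,x^{K-1})\,\mathbf p$. A nonzero polynomial of this form has fewer than $K$ roots. So, for distinct $d_k$, the linear map $\mathbf p\mapsto(p(d_1),\dots,p(d_K))$ is injective, and therefore bijective. In other words, *the values $p(d_k)$ can be prescribed freely, and they determine $\mathbf p$*. We refer to this as interpolation.

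## 3 Mapping Stars and Bistars to Block Parameters

### 3.1 A Two-Block Trial

We begin with an example. Suppose that $K=2$ and the densities are

$$
\mathbf C=\begin{bmatrix}1&\frac12\\[2pt] \frac12&\frac5{16}\end{bmatrix},\qquad
\mathbf C'=\begin{bmatrix}\frac12&\frac5{16}\\[2pt] \frac5{16}&\frac7{32}\end{bmatrix},\qquad
\mathbf M=\begin{bmatrix}\frac12&\frac5{16}\\[2pt] \frac5{16}&\frac3{16}\end{bmatrix}.
$$

The star pencil has eigenvalues $\frac34$ and $\frac14$. Its eigenvectors, scaled so that $\mathbf m^\top\mathbf p=1$, are the polynomials $4x-1$ and $3-4x$. Each equals $2$ at its own eigenvalue and $0$ at the other. Writing $\mathbf M$ in this basis gives

$$
\begin{bmatrix}-1&4\\3&-4\end{bmatrix}\mathbf M\begin{bmatrix}-1&3\\4&-4\end{bmatrix}=\begin{bmatrix}1&\frac12\\[2pt] \frac12&0\end{bmatrix}.
$$

The SBM with this connectivity matrix and $\boldsymbol\pi=(\frac12,\frac12)$ has exactly the densities we started from. We now show that this always happens.

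### 3.2 Exploiting the Eigenvectors

Take any degree-separated SBM with $K$ blocks. By (2), all vectors $\mathbf p,\mathbf q$ and scalars $\lambda$ satisfy

$$
\mathbf q^\top(\mathbf C'-\lambda\mathbf C)\,\mathbf p=\sum_k\pi_k\,(d_k-\lambda)\,p(d_k)\,q(d_k), \tag{3}
$$

$$
\mathbf p^\top\mathbf M\,\mathbf q=\sum_{k,l}\pi_kp(d_k)\;B_{kl}\;\pi_lq(d_l). \tag{4}
$$

The values $q(d_k)$ in (3) are arbitrary, so

$$
\mathbf C'\mathbf p=\lambda\mathbf C\mathbf p\quad\Longleftrightarrow\quad(d_k-\lambda)\,p(d_k)=0\ \text{ for every }k.
$$

An eigenvector is nonzero at some $d_k$. Its eigenvalue is therefore $d_k$, and it vanishes at all the other block degrees. Conversely, interpolation provides such a polynomial $p_k$ for each $k$, uniquely up to scale. Fix the scale by the observable condition $\mathbf m^\top\mathbf p_k=1$, which by (2) reads $\sum_l\pi_lp_k(d_l)=1$. Then

$$
\pi_l\,p_k(d_l)=\begin{cases}1&l=k,\\0&l\ne k.\end{cases} \tag{5}
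$$

Thus $\pi_k=1/p_k(d_k)$, and the sum (4) for $\mathbf p_k^\top\mathbf M\,\mathbf p_l$ reduces to the single term $B_{kl}$. This proves the theorem.

**Theorem 1 (Recovery from stars and bistars).** *For a degree-separated SBM with $K$ blocks, the star pencil has exactly $K$ eigenvalues $\lambda_1,\dots,\lambda_K$. Each has a unique eigenvector $\mathbf p_k$ with $\mathbf m^\top\mathbf p_k=1$. Up to relabeling the blocks,*

$$
\boxed{\ d_k=\lambda_k,\qquad \pi_k=\frac1{p_k(\lambda_k)},\qquad B_{kl}=\mathbf p_k^\top\mathbf M\,\mathbf p_l.\ } \tag{6}
$$

*In particular, the densities of the stars with at most $2K-1$ edges determine the degrees and sizes of the blocks. Together with the densities of the bistars of maximum degree at most $K$, they determine $\mathbf B$, and hence the distribution of the random graph.*

Nothing further is assumed about $\mathbf B$. It may be singular, and its entries may repeat or equal $0$ or $1$.

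**Remark 2 (Cost of the map).** By (2),

$$
\mathbf p^\top\mathbf C\,\mathbf p=\sum_k\pi_k\,p(d_k)^2, \tag{7}
$$

so $\mathbf C$ is positive definite. Evaluating (6) therefore takes one symmetric-definite eigenproblem of order $K$, followed by $O(K^3)$ arithmetic operations. Indeed, $\mathbf B=\mathbf P^\top\mathbf M\mathbf P$, where $\mathbf P$ has columns $\mathbf p_k$. Counting an eigenproblem as a polynomial-time operation, as in [6], the cost is polynomial in $K$ and does not depend on the size of any observed graph.

**Remark 3 (Role of degree separation).** Identity (7) holds for any number of blocks. It shows that $\mathbf C$ is positive definite exactly when there are at least $K$ distinct block degrees. So any SBM with at most $K$ blocks that has the star densities of Theorem 1 is itself degree-separated with $K$ blocks. Uniqueness thus holds among *all* SBMs with at most $K$ blocks.

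The hypothesis on the true model cannot be dropped. If $\boldsymbol\pi=(\frac12,\frac12)$, $B_{11}=B_{22}=t$ and $B_{12}=1-t$, then $m_r=2^{-r}$ and $M_{ij}=2^{-(i+j+1)}$ for every $t\in[0,1]$.

## 4 From the Star Pencil to the Pair Pencil

The second pencil of [6] plays no part in Theorem 1, but its stated properties follow quickly from (5).

Let $\mathbf v(x,y)$ list a basis of the symmetric polynomials of degree less than $K$ in each variable. It has $n=K(K+1)/2$ entries, for example $(1,\ x+y,\ xy)^\top$ when $K=2$. With $\mathbf v_{kl}=\mathbf v(d_k,d_l)$, the matrices of [6, sections 4.2 and 4.3] are

$$
\mathbf C^{\circ\circ}=\sum_{k,l}\pi_k\pi_l\,\mathbf v_{kl}\mathbf z_{kl}^\top,\qquad
\mathbf C^{\mathbf B}=\sum_{k,l}\pi_k\pi_l\,B_{kl}\,\mathbf v_{kl}\mathbf z_{kl}^\top.
$$

In the basic version, $\mathbf z_{kl}=\mathbf v_{kl}$. In the "two-hop" version, $\mathbf z_{kl}$ is $\mathbf v_{kl}$ stacked on $\Lambda_{kl}\mathbf v_{kl}$, where $\Lambda_{kl}=\sum_jB_{kj}\pi_jB_{jl}$.

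By (5), the symmetric polynomial $p_k(x)p_l(y)+p_l(x)p_k(y)$ is nonzero at $(d_i,d_j)$ exactly when $\{i,j\}=\{k,l\}$. The vectors $\mathbf v_{kl}$ with $k\le l$ are therefore linearly independent, and form a basis of $\mathbb R^n$. Define a matrix $\mathbf R$ by $\mathbf R\mathbf v_{kl}=B_{kl}\mathbf v_{kl}$. Term by term, $\mathbf C^{\mathbf B}=\mathbf R\,\mathbf C^{\circ\circ}$.

The first $n$ columns of $\mathbf C^{\circ\circ}$ form the positive definite matrix $\sum_{k,l}\pi_k\pi_l\mathbf v_{kl}\mathbf v_{kl}^\top$. So $\mathbf C^{\circ\circ}$ has full row rank, and its pseudoinverse is a right inverse. In both versions, it follows that

$$
\mathbf C^{\mathbf B}(\mathbf C^{\circ\circ})^{+}=\mathbf R.
$$

This matrix has eigenvalues $B_{kl}$ and eigenvectors $\mathbf v_{kl}$, as asserted in [6].

**Remark 4 (Size of the bistars).** Even in the basic version, $\mathbf C^{\mathbf B}$ contains bistars of maximum degree $2K-1$. Formula (6) uses only those of maximum degree at most $K$, which is the bound stated in [6, Remark 2].

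## 5 From Estimated Densities to a Matching Model

Estimated densities are not known in advance to come from an SBM. We check that (6) still reproduces them exactly.

Take real numbers $m_0=1,m_1,\dots,m_{2K-1}$ for which $\mathbf C$ is positive definite. Take any real symmetric $\mathbf M$ with $M_{i0}=m_{i+1}$. This last condition is automatic for estimates, since both sides refer to the same star.

By the spectral theorem, there is a matrix $\mathbf A$ with $\mathbf A^\top\mathbf C\mathbf A=\mathbf I$ and $\mathbf A^\top\mathbf C'\mathbf A=\operatorname{diag}(\boldsymbol\lambda)$. Its columns $\mathbf a_k$ are eigenvectors of the star pencil. Setting $\mathbf U=\mathbf C\mathbf A=\mathbf A^{-\top}$, we have

$$
\mathbf C=\mathbf U\mathbf U^\top,\qquad\mathbf C'=\mathbf U\operatorname{diag}(\boldsymbol\lambda)\,\mathbf U^\top. \tag{8}
$$

For $i<K-1$, row $i$ of $\mathbf C'$ is row $i+1$ of $\mathbf C$. The eigenvalue equation therefore makes column $k$ of $\mathbf U$ a geometric progression, $U_{ik}=c_k\lambda_k^i$. Since $\mathbf U$ is invertible, the $c_k$ are nonzero and the $\lambda_k$ are distinct.

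Now $\mathbf m^\top\mathbf a_k=U_{0k}=c_k$, so $\mathbf p_k=\mathbf a_k/c_k$ is well defined. The identity $\mathbf U^\top\mathbf A=\mathbf I$ gives $c_ka_k(\lambda_k)=1$, so (6) returns $\pi_k=c_k^2>0$. Then (8) says that $m_r=\sum_k\pi_k\lambda_k^r$ for $0\le r\le2K-1$. In particular, $\sum_k\pi_k=1$.

For the bistars, let $\mathbf W=\mathbf U\operatorname{diag}(\mathbf c)$, whose entries are $W_{ik}=\pi_k\lambda_k^i$. Since $\mathbf W\mathbf P^\top=\mathbf U\mathbf A^\top=\mathbf I$, the output $\mathbf B=\mathbf P^\top\mathbf M\mathbf P$ satisfies $\mathbf M=\mathbf W\mathbf B\mathbf W^\top$. Column $0$ of this identity reads $\mathbf W\boldsymbol\lambda=\mathbf W\mathbf B\boldsymbol\pi$, because $M_{i0}=m_{i+1}$. Hence $\boldsymbol\lambda=\mathbf B\boldsymbol\pi$ is the vector of block degrees, and both formulas in (2) hold. With Theorem 1 and (7), we obtain the following.

**Proposition 5 (Exact matching).** *For any such input, (6) returns a positive probability vector $\boldsymbol\pi$ and a real symmetric matrix $\mathbf B$ with the prescribed star and bistar densities. Consequently, values assigned to these subgraphs are the densities of a degree-separated SBM with $K$ blocks if and only if $\mathbf C$ is positive definite and all entries of $\mathbf P^\top\mathbf M\mathbf P$ lie in $[0,1]$.*

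## 6 Discussion

Every proof of Theorem 1 describes the same map, and the three compared in table 1 all rest on interpolation, or equivalently on the invertibility of a Vandermonde matrix. They differ in what else they need.

**Table 1:** What each proof does to obtain the parameters.

| | Celisse et al. [2] | Gunderson et al. [6] | Section 3.2 |
|---|---|---|---|
| degrees | factor a Hankel matrix, form a polynomial of minors, show it has degree $K$, and locate its roots by linear dependence | factor two Hankel matrices and diagonalize their quotient | read the eigenpairs from (3) |
| sizes | build the Vandermonde matrix from the degrees and invert the factorization | solve a Vandermonde system | evaluate each eigenvector at its eigenvalue |
| connections | factor the bistar matrix and invert, using the degrees and sizes | build a pencil of order $K(K+1)/2$ and match its eigenvalues to pairs of blocks | substitute the eigenvectors into (4) |

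The proof in [2] is already short, and the saving over it is specific. That proof recovers the degrees and sizes in order to assemble the matrix $(\pi_kd_k^i)$ and invert it. Equation (3) shows that the rows of this inverse are the normalized eigenvectors of the star pencil. They are available from the start, so the minors, both factorizations and both inversions drop out.

Our results concern the exact map. The eigenvalues are simple wherever $\mathbf C$ is positive definite, so the map is smooth there, and consistent density estimates give consistent parameter estimates. We make no claim about numerical conditioning when two degrees are close, or about finite-sample accuracy relative to the two-hop estimator of [6].
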